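\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\tight}{\mathit{tight}}
\newcommand{\Under}{\mathit{under}}
\newcommand{\Over}{\mathit{over}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\swap}{\mathit{swap}}
\newcommand{\erase}{\mathit{erase}}
\newcommand{\cp}{\mathit{copy}}

\begin{document}

\title{The Cost of Lasso-precise Determinization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An $n$-lasso-precise approximation of an $\omega$-language is a subset or a superset that agrees with the language on all lassos of length $n$. Dimitrova, Finkbeiner and Torfah introduced this notion and showed that deterministic approximations of nondeterministic automata can be exponentially large. Exact determinization of a B\"uchi automaton with $k$ states is more expensive still: with parity acceptance, it needs roughly $(k!)^2$ states.

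We ask how much of this cost remains under lasso-precise approximation, and find that the answer depends on the direction. For bounds $n$ between a fixed polynomial in $k$ and $2^{o(k/\log k)}$, the worst-case size of a deterministic parity underapproximation is $(2+o(1))^k$, as for determinization over finite words. The upper bound is attained by safety automata, even when the input is a parity automaton. For overapproximations the size is $((\kappa+o(1))k)^k$ with $\kappa\approx0.764$, as for \emph{nondeterministic} B\"uchi complementation. Both constructions use the repetitions of the loop to compute a choice that would otherwise have to be guessed. The lower bounds hold over seven letters.
\end{abstract}

\section{Introduction}

Algorithms for synthesis and for the analysis of probabilistic systems often need their specification in the form of a deterministic automaton. Over finite words, the subset construction turns $k$ nondeterministic states into $2^k$ deterministic ones. Over infinite words, one needs constructions in the style of Safra~\cite{Safra,Piterman}. A B\"uchi automaton with $k$ states may require about $(1.65k)^k$ states as a deterministic Rabin automaton~\cite{CZ,ScheweDet}, and $\Theta(k!\,(k-1)!)$ states as a deterministic parity automaton~\cite{SV}. (These tight bounds are stated for acceptance on transitions.)

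Dimitrova, Finkbeiner and Torfah~\cite{DFT} proposed to relax language equivalence. An \emph{$n$-lasso-precise underapproximation} of a language $L$ is a subset of $L$ that retains every word $u\cdot v^\omega\in L$ with $|u\cdot v|\le n$. Overapproximations are defined dually. They showed that determinization stays exponential under this relaxation: for odd $k$, a deterministic underapproximation of a $k$-state automaton may need $2^{(k-1)/2}$ states. An upper bound of $(nk+2)^k$ follows from their translation of B\"uchi automata to safety automata, by a subset construction that keeps the least counter value of each state. For $n\ge k$, this is no better than exact determinization. These results therefore do not say whether giving up on long lassos makes determinization any cheaper.

We show that it does, and by how much. Let $\Under(k,n)$ and $\Over(k,n)$ be the worst-case sizes of the smallest deterministic parity automata for $n$-lasso-precise under- and overapproximations of $k$-state B\"uchi automata, over arbitrary finite alphabets. Let $\tight(k)\approx(0.76k)^k$ be the number of tight rankings, which is, up to polynomial factors, the cost of complementing B\"uchi automata into nondeterministic ones~\cite{Yan,ScheweComp}. We prove the following bounds. The upper bounds hold for all $n$, and the lower bounds for $k\ge3$ and $n\ge c\,k^3\log k$, where $c$ is a constant.

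\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
& lower bound & upper bound\\
\midrule
$\Under(k,n)$ & $2^{k-1}-1$ & $\min\{\,nk\cdot3^k,\ 2^k\cdot(nk)^{O(\log k)}\,\}$\\[2pt]
$\Over(k,n)$ & $\tight(k-1)/(2k)-1$ & $\tight(k)\cdot(nk)^{O(1)}$\\
\bottomrule
\end{tabular}
\end{center}

For example, take $n=k^4$. An underapproximation then costs as much as the subset construction, up to a quasipolynomial factor. An overapproximation costs as much as nondeterministic complementation, up to a polynomial factor. This is $k^{(1+o(1))k}$ states, compared with $k^{(2+o(1))k}$ for an exact parity automaton.

Our main constructions rest on the fact that a lasso presents its loop again and again. A deterministic automaton can treat the loop as the read-only input of a space-bounded algorithm, and so compute a choice that a nondeterministic automaton would guess. The difficulty is that the language inclusion must hold for \emph{all} words, and the automaton is too small to verify that the loop really repeats. We therefore use the result of the computation only as a hint. The automaton keeps track of the reachable states while it computes, and afterwards checks the hint against the rest of the input.

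\bigskip
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:under} and~\ref{sec:over} treat under- and overapproximations, in each case with the constructions first and the lower bound after them. Section~\ref{sec:bound} derives the asymptotic costs and shows how large $n$ must be before underapproximation becomes factorial as well. Section~\ref{sec:discussion} discusses the remaining gaps.

\paragraph{\bf Related Work.}
The closest work is~\cite{DFT}. Besides the bounds above, it gives a deterministic safety underapproximation whose size is independent of the language and exponential in $n$. Counting visits to accepting states, as in bounded synthesis~\cite{FS}, yields lasso-precise overapproximations with about $(nk+2)^k$ states. Boker and Kupferman~\cite{BK} construct deterministic co-B\"uchi automata with $2^{O(k)}$ states and one-sided error. These are exact for co-B\"uchi recognizable languages, but are not lasso-precise in general.

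Rank-based complementation was developed in~\cite{KV,FKV,ScheweComp}. The last phase of our overapproximation adapts three ideas of Schewe~\cite{ScheweComp}: starting from a list of representatives of the odd ranks, taking maximal successor rankings, and checking the even ranks in turn. Fogarty et al.~\cite{FKVW} obtain complement automata that are deterministic in the limit. What we add is that, on short lassos, the initial guess can be computed within essentially the same number of states.

Michel's lower bound of about $(0.36k)^k$ for complementation~\cite{Michel} uses short lassos and so carries over to our setting. Yan's optimal bound~\cite{Yan} does not, because it uses a word whose loop lists all the rankings that are being counted. We use variants of Yan's automata and words, and add a counting argument that reduces the loops to polynomial length.

The connection between space complexity and finite automata that reread short inputs is known from two-way automata~\cite{BL,Kapoutsis}. Here it arises for one-way automata, through the periodicity of the input, and lets us apply Savitch's algorithm~\cite{Savitch}.

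\section{Preliminaries}\label{sec:prelim}

\paragraph*{Lassos and Approximations.}
Let $\Sigma$ be a finite alphabet and $n\ge1$. We call a word an \emph{$n$-lasso} if it equals $u\cdot v^\omega$ for some $u\in\Sigma^*$ and $v\in\Sigma^+$ with $|u\cdot v|\le n$. By unrolling the loop, one may assume $|u\cdot v|=n$. Following~\cite{DFT}, we write $L'\subseteq_n L$ if $L'\subseteq L$ and the two languages contain the same $n$-lassos. The relation $L'\supseteq_n L$ is defined in the same way. The complement of $L$ is $\overline L=\Sigma^\omega\setminus L$.

\paragraph*{Automata.}
A \emph{nondeterministic parity automaton} (NPA) $\A=(Q,Q_0,\delta,\mu)$ has states $Q$, initial states $Q_0$, a transition function $\delta:Q\times\Sigma\to2^Q$, and a coloring $\mu:Q\to\mathbb N$. We extend $\delta$ to sets of states and to finite words. A word belongs to $L(\A)$ if it has an infinite run from $Q_0$ on which the highest color seen infinitely often is even. The size $|\A|$ is $|Q|$.

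A \emph{B\"uchi automaton} (NBA) uses the colors $1$ and $2$, and is written $(Q,Q_0,\delta,F)$ with $F=\mu^{-1}(2)$. A \emph{safety automaton} uses only the color $0$. An automaton is \emph{deterministic} if it has one initial state and at most one successor for each state and letter. DPA stands for deterministic parity automaton.

Throughout, $k\ge2$ is the size of the given automaton, logarithms are binary, and the constants in asymptotic notation do not depend on the alphabet or on the number of colors.

\paragraph*{Tight Rankings.}
A \emph{tight ranking} of a set is a function from that set to $\{0,\dots,2r-1\}$, for some $r\ge1$, that takes all $r$ odd values. We write $\tight(k)$ for the number of tight rankings of a $k$-element set. More generally, let $t_j(k)$ be the sum, over $r\ge0$, of the number of functions from a $k$-element set to a $(2r+j)$-element set that take $r$ specified values. Thus $\tight(k)=t_0(k)$. The growth rate of $\tight(k)$ is known~\cite{FKV,Yan}. We need it in the following form.

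\begin{lemma}\label{lem:tight}
Let $\lambda=1/\ln\frac{1+\sqrt5}{2}=2.078\ldots$ For every fixed $j\ge0$, we have $t_j(k)=\Theta(k!\,\lambda^k)$.
\end{lemma}
\begin{proof}
The exponential generating function of $t_j$ is
\[\sum_{r\ge0}(e^x-1)^r\,e^{(r+j)x}=\frac{e^{jx}}{1+e^x-e^{2x}}.\]
It is meromorphic, with poles where $e^x=(1\pm\sqrt5)/2$. The only pole of least modulus is the simple pole $1/\lambda$, so the coefficients are $\Theta(\lambda^k)$.\qed
\end{proof}

In particular, $\tight(k)=((\kappa+o(1))k)^k$ for $\kappa=\lambda/e\approx0.764$.

\section{Deterministic Lasso-precise Underapproximations}\label{sec:under}

\subsection{A Construction Linear in the Bound}

We start with a simple construction that already avoids the factorial blow-up.

\begin{theorem}[Breakpoints at fixed times]\label{thm:three}
For every NBA $\A$ with $k$ states and every bound $n$, there is a deterministic safety automaton $\D$ with at most $nk\cdot3^k$ states such that $L(\D)\subseteq_n L(\A)$.
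\end{theorem}

\paragraph*{Idea \& Construction.}
We use the breakpoint construction of Miyano and Hayashi~\cite{MH}, but force a breakpoint after every $nk$ letters. Runs that have not visited $F$ since the last breakpoint are discarded.

The states of $\D$ are the triples $(S,B,t)$ with $B\subseteq S\subseteq Q$ and $0\le t<nk$. The initial state is $(Q_0,\emptyset,0)$. For a letter $\alpha$, let $S'=\delta(S,\alpha)$ and $B'=\delta(B,\alpha)\cup(S'\cap F)$. If $t<nk-1$, the successor is $(S',B',t+1)$. If $t=nk-1$, the successor is $(B',\emptyset,0)$ provided that $B'\neq\emptyset$, and otherwise there is none.

\begin{proof}
Let $S_j$ be the first component after $j\cdot nk$ letters. If $\D$ accepts, then all $S_j$ are nonempty, and every state of $S_{j+1}$ is reached from a state of $S_j$ by a path through $F$. K\"onig's lemma gives an accepting run of $\A$.

Now consider an $n$-lasso in $L(\A)$. The product of $\A$ with the $n$ positions of the lasso has $nk$ vertices. Some accepting vertex is reachable in fewer than $nk$ steps and lies on a cycle of length at most $nk$. The resulting run visits $F$ in every time interval $(j\cdot nk,(j+1)\cdot nk]$. By induction, its state at time $j\cdot nk$ belongs to $S_j$. Hence $\D$ accepts.\qed
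\end{proof}

\subsection{Rereading the Loop}\label{sec:reread}

We describe the next constructions as programs with variables of finite range. A program reads its input letter by letter. After each letter it performs a terminating computation, in which it may inspect that letter and may \emph{reject}. Its configurations at the read instructions are the states of a deterministic safety automaton, which accepts the words that are never rejected. A \emph{counter} is a variable with $(nk)^{O(1)}$ values. Each of our programs uses a constant number of counters.

We may assume that different letters induce different transition relations in $\A$. Otherwise, we keep one letter for each relation and treat every letter like its representative. This replacement preserves membership in $L(\A)$ and maps $n$-lassos to $n$-lassos.

\begin{lemma}[Finding a period]\label{lem:sync}
There is a procedure $\mathrm{Sync}$, using only a constant number of counters, that on every input either rejects or returns a number $p\in\{1,\dots,n\}$ after finitely many letters. On an $n$-lasso it does not reject, and the unread part of the input is $v^\omega$ for a word $v$ of length $p$.
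\end{lemma}
\begin{proof}
Fix a prime $N$ with $n<N\le2n$. The procedure skips $n$ letters and then tries $p=1,\dots,n$ in turn. To try $p$, it reads, for each pair $(q,q')\in Q^2$, a sequence of $n$ consecutive windows of $N$ letters. In each window it checks that the statement $q'\in\delta(q,\alpha)$ has the same truth value for the first letter and for the $(p+1)$-st letter. It returns the first $p$ that passes all checks, and rejects if there is none.

After the first $n$ letters, an $n$-lasso has some period $p_0\le n$. Since $N$ is coprime to $p_0$, the starting positions of $n$ consecutive windows cover all residues modulo $p_0$. Hence $p$ passes if and only if it is a period of this suffix. In particular, $p_0$ passes.\qed
\end{proof}

Our programs keep a set $S$, initially $Q_0$. Unless stated otherwise, every letter $\alpha$ replaces $S$ by $\delta(S,\alpha)$. This includes the letters read by Sync and by other subroutines. Once Sync has returned, a counter $\pos$ holds the number of letters read since then, modulo $p$.

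Suppose that the input is an $n$-lasso. Let $v=v_0\cdots v_{p-1}$ be as in Lemma~\ref{lem:sync}, and let $X$ be the value of $S$ when Sync returns. The \emph{loop graph} $G$ has the vertices $Q\times\mathbb Z_p$, and an edge from $(q,i)$ to $(q',i+1)$ whenever $q'\in\delta(q,v_i)$. We call $Q\times\{i\}$ the $i$-th \emph{layer}, and we call a vertex \emph{reachable} if it can be reached from $X\times\{0\}$. The runs of $\A$ continue along the paths of $G$ that start in $X\times\{0\}$.

A program does not have to store $G$. It can look up an edge leaving layer $i$ by waiting until $\pos=i$ and inspecting the next letter. On inputs that are not $n$-lassos the answers may be inconsistent, so our proofs of language inclusion will not depend on them.

\subsection{Underapproximation at the Cost of the Subset Construction}

We can now dispense with the second set in Theorem~\ref{thm:three}. The construction also handles any number of colors.

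\begin{theorem}[Approximating NPAs by deterministic safety automata]\label{thm:two}
For every NPA $\A$ with $k$ states and every bound $n$, there is a deterministic safety automaton $\D$ with $2^k\cdot(nk)^{O(\log k)}$ states such that $L(\D)\subseteq_n L(\A)$.
\end{theorem}

\paragraph*{Idea \& Construction.}
The program searches for a vertex on an accepting cycle of $G$. It then commits to this vertex and checks forever that $\A$ can return to it. For a state $f$, let $Q_f=\{q\in Q\mid\mu(q)\le\mu(f)\}$.

\begin{enumerate}
\item Run Sync.
\item For each state $f$ of even color, each $i\in\mathbb Z_p$, and each $\ell\in\{p,2p,\dots,kp\}$:
\begin{enumerate}
\item Test whether $G$ has a path of length $\ell$ from $(f,i)$ to itself within $Q_f\times\mathbb Z_p$.
\item If so, read up to $kp$ further letters. As soon as $\pos=i$ and $f\in S$, go to Step~3.
\end{enumerate}
Reject if no triple $(f,i,\ell)$ leads to Step~3.
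\item Repeat forever: set $S:=\{f\}$, read $\ell$ letters with the update $S:=\delta(S,\alpha)\cap Q_f$, and reject if then $f\notin S$.
\end{enumerate}

Step~2(a) uses Savitch's recursion~\cite{Savitch}. A path of length $1$ is an edge, which is looked up in the input. To test for a path of length $j>1$, the program tries each state of $Q_f$ as the midpoint and recursively tests the two parts, of lengths $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. The recursion terminates whatever the lookups return.

\begin{proof}
\emph{Size.} The recursion has depth at most $\lceil\log(nk)\rceil$. A stack frame holds a midpoint and one bit indicating the part being tested. The arguments of all pending calls are determined by these frames and by $(f,i,\ell)$. So there are at most $(2k+1)^{\lceil\log(nk)\rceil}=(nk)^{O(\log k)}$ stack contents. The other variables are $S$ and counters.

\emph{Inclusion.} Steps 1 and 2 terminate on every input, so the program reaches Step~3 on every accepted word. At that moment $f\in S$, so $\A$ has a run to $f$ on the prefix read. Each iteration of Step~3 extends this run by a nonempty path from $f$ to $f$ within $Q_f$. Since $\mu(f)$ is even, the resulting run is accepting.

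\emph{Precision.} Let the input be an $n$-lasso in $L(\A)$. Then Step~2(a) gives correct answers. If Step~3 is entered, every iteration starts with $\pos=i$, and the path from Step~2(a) shows that it does not reject. It remains to show that Step~3 is entered.

Take an accepting run, and among the vertices of $G$ that it visits infinitely often choose $(f,i)$ with $\mu(f)$ maximal. Then $\mu(f)$ is even, and $(f,i)$ lies on a cycle within $Q_f\times\mathbb Z_p$. The length $\ell$ of a shortest such cycle is a multiple of $p$ and is at most $kp$. Moreover, $(f,i)$ is reachable in $t<kp$ steps. Thus, as long as Step~2 lasts, we have $\pos=i$ and $f\in S$ at the times $t,t+\ell,t+2\ell,\ldots$ after Sync. Every window of Step~2(b) contains one of these times. So $(f,i,\ell)$ leads to Step~3, unless an earlier triple does.\qed
\end{proof}

\begin{remark}\label{rem:nl}
The quasipolynomial factor comes from Step~2(a) alone, which is a reachability problem in a graph with at most $k(\ell+1)$ vertices. If $\mathrm{NL}\subseteq\mathrm{L/poly}$, this problem has branching programs of polynomial size. The current node of such a program fits in a counter, and the bound becomes $2^k\cdot(nk)^{O(1)}$. Ruling out a bound of this form would therefore prove $\mathrm{NL}\not\subseteq\mathrm{L/poly}$.
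\end{remark}

The base $2$ cannot be lowered. We show this with a family of automata that we use again in Section~\ref{sec:over}. It is a variant of Yan's full automata over a fixed alphabet~\cite{Yan}.

Let $k\ge3$, $m=k-1$ and $P=\{1,\dots,m\}$. The NBA $\B_k$ has the states $P\cup\{f\}$. All states of $P$ are initial, and only $f$ is accepting. There are seven letters, with exactly the following transitions.
\begin{itemize}
\item The letters $\mathsf a$, $\mathsf b$ and $\mathsf s$ act on $P$ as the permutations $(1\,2\cdots m)$, $(2\cdots m)$ and $(1\,2)$.
\item The letter $\mathsf e$ has a self-loop on every state of $P\setminus\{1\}$.
\item The letters $\mathsf c$, $\mathsf i$ and $\mathsf o$ have a self-loop on every state of $P$. In addition, they have the transitions $1\to2$, $1\to f$ and $f\to2$, respectively.
\end{itemize}
For distinct $q,q'\in P$, some word $\pi\in\mathsf a^*\mathsf b^*$ of length $O(k)$ moves $q$ to $1$ and $q'$ to $2$. Some word $\bar\pi\in\mathsf b^*\mathsf a^*$ of length $O(k)$ acts as its inverse. We define
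\begin{align*}
\swap(q,q')&=\pi\,\mathsf s\,\bar\pi, & \cp(q,q')&=\pi\,\mathsf c\,\bar\pi,\\
\erase(q)&=\pi\,\mathsf e\,\bar\pi, & \cp_f(q,q')&=\pi\,\mathsf i\,\mathsf o\,\bar\pi,
\end{align*}
where $q'$ is arbitrary in the case of $\erase(q)$. The word $\swap(q,q')$ exchanges $q$ and $q'$, and $\erase(q)$ blocks the runs from $q$. Both fix the other states of $P$. On the two copy words, every state of $P$ may stay where it is, and $q$ may also move to $q'$. The move from $q$ to $q'$ on $\cp_f(q,q')$ is the only one of all these moves that visits $f$.

\begin{theorem}\label{thm:underlower}
There is a constant $c$ such that, for $k\ge3$ and $n\ge ck^2$, every DPA $\D$ with $L(\D)\subseteq_n L(\B_k)$ has at least $2^{k-1}-1$ states.
\end{theorem}
\begin{proof}
This is the usual argument for the subset construction. For nonempty $Y\subseteq P$, let $u_Y$ be the concatenation of the words $\erase(q)$ with $q\in P\setminus Y$. For $q\in P$, choose $q'\ne q$ and let $w_q=u_{\{q\}}\cdot\cp_f(q,q')\cdot\swap(q,q')$. The lasso $u_Y\cdot w_q^\omega$ has length $O(k^2)$, and belongs to $L(\B_k)$ if and only if $q\in Y$. Hence the states of $\D$ after the words $u_Y$ exist and are pairwise different.\qed
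\end{proof}

\section{Deterministic Lasso-precise Overapproximations}\label{sec:over}

An overapproximation may reject a word only if no run of $\A$ is accepting. It can therefore not commit to a single run. We show that its cost is governed by tight rankings.

\subsection{Computing a Ranking Deterministically}

\begin{theorem}[Deterministic lasso-precise complementation]\label{thm:over}
For every NBA $\A$ with $k$ states and every bound $n$, there is a deterministic safety automaton $\C$ with $\tight(k)\cdot(nk)^{O(1)}$ states such that $L(\C)\subseteq_n\overline{L(\A)}$. Consequently, there is a deterministic B\"uchi automaton $\D$ with one more state such that $L(\D)\supseteq_n L(\A)$.
\end{theorem}

We use the cyclic structure of strongly connected graphs (see, e.g., \cite[Chap.~3]{BR}). Let $K$ be a strongly connected graph that has a cycle, and let $d$ be the greatest common divisor of its cycle lengths. The vertices of $K$ split into $d$ nonempty \emph{classes}, arranged in a circle, so that every edge leads from one class to the next. Any two vertices of the same class are joined by a path of length $jd$ for all sufficiently large $j$.

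By a \emph{component} we mean a strongly connected component of the loop graph $G$ that is reachable and has a cycle. All cycle lengths of $G$ are multiples of $p$, so each class of a component lies in one layer.

\begin{lemma}\label{lem:classes}
Let $x$ be a vertex of a component $K$, and let $Y_t$ be the set of vertices of $K$ reached from $x$ in exactly $t$ steps. There is a number $j$ with $1\le j\le k^2$ such that $Y_{jp}$ is the class of $x$, and $Y_t$ is an entire class for every $t\ge jp$.
\end{lemma}
\begin{proof}
Let $\ell\le kp$ be the length of a cycle through $x$. Then $Y_0\subseteq Y_\ell\subseteq Y_{2\ell}\subseteq\cdots$, and the union of this chain is the class of $x$, which has at most $k$ elements. Paths between vertices of $K$ stay in $K$, so each member of the chain determines the next. The chain is therefore constant from $Y_{k\ell}$ on, and we take $j=k\ell/p$. Every vertex of $K$ has a predecessor in $K$, so if $Y_t$ is an entire class, then so is $Y_{t+1}$.\qed
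\end{proof}

\paragraph*{Idea \& Construction.}
On a lasso that $\A$ rejects, no component contains an accepting state. The program selects one \emph{leader} from each class in layer $0$, lists the leaders in reverse topological order, and gives them the odd ranks. It then propagates the ranks deterministically and checks that no run keeps an even rank forever.

While the list is being built, the program holds the list and two subsets of $Q$. This suggests about $k!\cdot4^k$ configurations, which would be too many. However, a long list forces $S$ to be large. This brings the count down to $k!\cdot2^{k+o(k)}$, which is within the bound because $\lambda>2$.

\smallskip\noindent\emph{Phase 1.} Run Sync. Read $kp$ further letters, and collect in a second set the union of the $k+1$ values that $S$ has at the moments with $\pos=0$, including the first and the last. Replace $S$ by this union.

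\smallskip\noindent\emph{Phase 2.} Write $q\Rightarrow_j q'$ for $q'\in\delta(q,v^j)$. The program tests this at a moment with $\pos=0$ by setting $T:=\{q\}$, applying the subset construction to $T$ for $jp$ letters, and checking whether $q'\in T$. With these tests and a constant number of counters, it can evaluate the following.
\begin{itemize}
\item The \emph{height} $h(q)$ is the number of states $q'$ with $q\Rightarrow_j q'$ for some $0\le j\le k$.
\item We have $q\sim q'$ if $q'\Rightarrow_i q$ for some $0\le i\le k$, and there is a $j$ with $1\le j\le k^2$ such that both $q\Rightarrow_j q$ and $q\Rightarrow_j q'$.
\item A state $q$ is a \emph{leader} if $q\in S$ (tested when $\pos=0$), $q\sim q$, and there is no $q'<q$ with $q\sim q'$. Here $<$ is a fixed linear order on $Q$.
\end{itemize}
Start with the empty list. For $b=1,\dots,k$, go through all $q\in Q$ and append $q$ if it is a leader of height $b$. Reject if a state would be listed twice, or if at any time $|S|$ is smaller than the length of the list. The phase ends at a moment with $\pos=0$.

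\smallskip\noindent\emph{Phase 3.} Let the list be $q_1,\dots,q_r$, where $r\ge0$. Replace the list, $S$ and $T$ by the number $r$ and the partial function $g$ with
\[g(q_i)=2i-1,\qquad g(q)=2r\quad\text{for }q\in S\setminus\{q_1,\dots,q_r\}.\]
On a letter $\alpha$, the domain of $g$ is replaced by its set of $\alpha$-successors. The new rank of a state $q'$ is the least old rank of a state $q$ with $q'\in\delta(q,\alpha)$, rounded down to an even number if $q'\in F$. Reject if one of the odd ranks $1,3,\dots,2r-1$ is no longer taken.

The phase is divided into rounds of $2nk^2$ letters. The rounds check the even ranks $0,2,\dots,2r$ cyclically. A round that checks the rank $b$ starts with $O:=g^{-1}(b)$. On each letter $\alpha$ it first updates $g$ and then sets $O:=\delta(O,\alpha)\cap g^{-1}(b)$. Reject if $O\ne\emptyset$ at the end of the round.

\begin{proof}[of Theorem~\ref{thm:over}]
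Let $\C$ be the automaton of this program.

\emph{Size.} We count configurations up to the polynomial factor for the counters. Phase~1 has at most $4^k$ of them. In Phase~2, there are $k!/j!$ lists of length $k-j$, and with such a list the set $S$ omits at most $j$ states. Together with $T$, this gives at most
\[2^k\sum_{j=0}^k\frac{k!}{j!}\sum_{i=0}^j\binom ki
\;\le\;2^k\,k!\sum_{i\ge0}\frac{k^i}{i!}\cdot\frac{e}{i!}
\;\le\;2^k\,k!\;e^{1+2\sqrt k}\]
configurations. We used $\sum_{j\ge i}1/j!\le e/i!$ and $\sum_i k^i/(i!)^2\le(\sum_i k^{i/2}/i!)^2$.

In Phase~3, given $r$ and the rank being checked, the pair $(g,O)$ is described by a function from $Q$ to $\{0,\dots,2r\}\cup\{\bot,*\}$. Here $\bot$ marks the states without a rank, and $*$ marks the states of $O$. This function takes all $r$ odd values, so there are at most $t_3(k)$ possibilities in total. By Lemma~\ref{lem:tight} and $\lambda>2$, all three counts are $O(\tight(k))$.

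\smallskip
\emph{Inclusion.} Suppose that both $\C$ and $\A$ accept some word, and let $\rho$ be an accepting run of $\A$. Phases 1 and 2 terminate on every input, and during these phases $S$ contains the current state of $\rho$. So $\rho$ has a rank throughout Phase~3. This rank never increases, and is thus eventually equal to some $b$. As $\rho$ visits $F$ infinitely often, $b$ is even. In a later round that checks $b$, the run $\rho$ stays in $O$. Then $\C$ rejects, a contradiction.

\smallskip
\emph{Precision.} Let the input be an $n$-lasso outside $L(\A)$. Then no component contains a vertex of $F\times\mathbb Z_p$.

At the end of Phase~1, the set $S\times\{0\}$ consists of exactly the reachable vertices of layer $0$. Every vertex of a component has a predecessor in that component. Hence, throughout Phase~2, the set $S\times\{\pos\}$ consists of reachable vertices and includes all vertices of components in layer $\pos$.

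It follows that the tests $q\in S$ and $q\sim q$ both succeed if and only if $(q,0)$ lies in a component. For such $q$, we have $q\sim q'$ if and only if $(q',0)$ is in the class of $(q,0)$. Indeed, Lemma~\ref{lem:classes} gives the ``if'' direction. Conversely, $q\sim q'$ places both vertices in one component, and gives a path from $(q,0)$ to $(q',0)$ whose length is also the length of a closed walk. So there is exactly one leader for each class in layer $0$, and no state is listed twice.

Let $q_1,\dots,q_r$ be the leaders in the order in which the program appends them. Let $B_i(t)$ be the class $t$ steps after the class of $(q_i,0)$. For every $t$, the sets $B_1(t),\dots,B_r(t)$ are nonempty and partition the vertices of components in layer $t\bmod p$. Thus $|S|\ge r$ throughout Phase~2, and this phase does not reject. Furthermore,
\begin{equation}\label{eq:order}
\parbox{0.86\textwidth}{if $(q_j,0)$ reaches the component of $(q_i,0)$ without belonging to it, then $j>i$.}
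\end{equation}
This is because $(q_j,0)$ then reaches strictly more vertices of layer $0$ than $(q_i,0)$ does, so $h(q_j)>h(q_i)$.

Now count the time $t$ from the start of Phase~3, and identify a state $q$ at time $t$ with the vertex $(q,t\bmod p)$. The \emph{value} of a path that starts in a ranked vertex at time $0$ is the rank of that vertex, rounded down to an even number if the path later visits $F$. By induction, the rank of a vertex at time $t$ is the least value of a path of length $t$ that ends in it. Consider a path of length $t$ that ends in $B_i(t)$. There are three cases.
\begin{itemize}
\item It does not start in a leader. Then its value is $2r\ge2i$.
\item It starts in a leader $q_j$ of another component. By~\eqref{eq:order}, its value is at least $2j-2\ge2i$.
\item It starts in a leader $q_j$ of the same component. Then it stays in that component, avoids $F$, and ends in $B_j(t)$. So $j=i$, and its value is $2i-1$.
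\end{itemize}
Hence every vertex of $B_i(t)$ that is reached from $(q_i,0)$ in $t$ steps has rank $2i-1$ at time $t$. There is such a vertex for every $t$, so no odd rank disappears. For $t\ge nk^2$, Lemma~\ref{lem:classes} shows that all of $B_i(t)$ is reached in this way. From then on, all vertices of components in the current layer have odd ranks.

Suppose that $O$ is nonempty at the end of some round. Then there is a path through reachable vertices that spans the round and has an even rank at every step. Its last $nk^2+1$ vertices are visited at times $t\ge nk^2$. Since $G$ has at most $nk$ vertices, one of them is repeated. That vertex lies in a component and so has an odd rank, a contradiction. Thus $\C$ accepts.

\smallskip
Finally, $\D$ is obtained by directing all missing transitions of $\C$ to a new sink, which is the only accepting state. Then $L(\D)=\overline{L(\C)}$.\qed
\end{proof}

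\subsection{A Lower Bound from Short Lassos}

Theorem~\ref{thm:over} is optimal up to the factor $(nk)^{O(1)}$ once $n$ exceeds a polynomial in $k$. This remains true if the automaton for the complement may be nondeterministic and use parity acceptance.

\begin{theorem}\label{thm:overlower}
There is a constant $c$ such that, for $k\ge3$ and $n\ge c\,k^3\log k$, every NPA $\C$ with $L(\C)\subseteq_n\overline{L(\B_k)}$ has at least $\tight(k-1)/(2k)$ states. For the same $k$ and $n$, every DPA $\D$ with $L(\D)\supseteq_n L(\B_k)$ has at least $\tight(k-1)/(2k)-1$ states.
\end{theorem}

Yan's argument shows that the rankings met along one accepting cycle of $\C$ need different states. A short lasso contains only a few rankings. We show that so many short lassos have accepting cycles through a common state that these cycles together contain half of the rankings.

\begin{proof}
Choose $r\le m=k-1$ so that the set $\G$ of tight rankings $P\to\{0,\dots,2r-1\}$ is as large as possible. Then $R=|\G|\ge\tight(k-1)/k$. We call the states $1,\dots,r$ of $\B_k$ \emph{levels}.

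\smallskip
\emph{Words for a ranking.} For $g\in\G$, choose states $q_1,\dots,q_r$ with $g(q_i)=2i-1$. For $q\ne q'$ with $g(q)\ge g(q')$, let $\mathit{link}(q,q')$ be $\cp(q,q')$ if the ranks are equal, and $\cp_f(q,q')$ otherwise. We define two words.
\begin{itemize}
\item The word $x_g$ erases the states $r+1,\dots,m$ and moves each level $i$ to $q_i$ by at most $m$ swaps. It continues, for $i=r,\dots,1$ in this order, with $\mathit{link}(q_i,q)$ for all $q\ne q_i$ such that $2i-3\le g(q)\le2i-1$.
\item The word $y_g$ begins, for $i=r,\dots,1$ in this order, with $\mathit{link}(q,q_i)$ for all $q\ne q_i$ such that $2i-1\le g(q)\le2i+1$. It then moves each $q_i$ to $i$ by at most $m$ swaps.
\end{itemize}
Each word consists of $O(k)$ operations and so has length $O(k^2)$. A link never increases the rank of a run, and the run visits $f$ exactly when its rank decreases. The order of the links allows a run to descend through $q_i,q_{i-1},\dots$ as far as it needs to. Therefore, for every level $i$ and every $q\in P$:
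\begin{itemize}
\item[(X)] There is a run from $i$ to $q$ on $x_g$ if and only if $2i-1\ge g(q)$.
\item[(Y)] There is a run from $q$ to $i$ on $y_g$ if and only if $g(q)\ge2i-1$.
\end{itemize}
In both cases, such a run visits $f$ if and only if the inequality is strict.

We call $z_g=x_g\cdot y_g$ a \emph{block}. Every block has a run from each level to itself. An infinite run on a concatenation of blocks is at a level at the start of each block, because it would otherwise be erased. By (X) and (Y), this level never increases, and it decreases whenever the run visits $f$. So $\B_k$ rejects every infinite concatenation of blocks.

\smallskip
\emph{A cycle with many rankings.} Let $N=|\C|$. We show $N\ge R/2$, and may assume $N<R$. Let $M=\lceil\log R\rceil$, which is $O(k\log k)$. For each tuple $(g_1,\dots,g_M)\in\G^M$, the word $w=z_{g_1}\cdots z_{g_M}$ has length $O(k^3\log k)$. For a suitable $c$, the word $w^\omega$ is thus an $n$-lasso, and $\C$ accepts it. On an accepting run, some state $s$ occurs after infinitely many of the prefixes $w^j$. This state is reachable on a concatenation of blocks. It also lies on a closed path that is labeled by a positive power of $w$ and whose highest color is even. Assign one such state and closed path to each tuple.

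Some state $s$ is assigned to at least $R^M/N$ tuples. Let $\G'$ be the set of rankings that occur in these tuples. Then $|\G'|^M\ge R^M/N$. Since $N<2^M$, we obtain $|\G'|\ge R/2$. Concatenating the closed paths of these tuples gives a closed path $\gamma$ at $s$ whose highest color is even. Its label is a concatenation of blocks in which $z_g$ occurs for every $g\in\G'$. For each $g\in\G'$ fix one occurrence, and let $s_g$ be the state of $\gamma$ between $x_g$ and $y_g$ in it.

\smallskip
\emph{The states $s_g$ are pairwise different.} Suppose that $s_g=s_{g'}$ with $g\ne g'$, say $g(q)>g'(q)$. Going to $s$ and then along $\gamma$, the automaton $\C$ reaches $s_{g'}$ on a word $U\cdot x_{g'}$. Following $\gamma$ from $s_g$ for one full turn and then on to $s_{g'}$, it reads a word $y_g\cdot V\cdot x_{g'}$. Here $U$ and $V$ are concatenations of blocks. The second path is closed and has the same highest color as $\gamma$. So $\C$ accepts
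\[\sigma=U\cdot x_{g'}\cdot(y_g\cdot V\cdot x_{g'})^\omega.\]
Choose a level $i$ with $g(q)\ge2i-1\ge g'(q)$. By (X) and (Y), the automaton $\B_k$ has the paths
\[i\xrightarrow{\;U\;}i\xrightarrow{\;x_{g'}\;}q
\qquad\text{and}\qquad
q\xrightarrow{\;y_g\;}i\xrightarrow{\;V\;}i\xrightarrow{\;x_{g'}\;}q.\]
One of the two inequalities is strict, so the second path visits $f$. Hence $\sigma\in L(\B_k)$, which contradicts $L(\C)\subseteq\overline{L(\B_k)}$. We conclude that $N\ge|\G'|\ge R/2$.

\smallskip
For the second claim, complete $\D$ with a rejecting sink and increase all colors by one. The result has $|\D|+1$ states and recognizes $\overline{L(\D)}$, and $\overline{L(\D)}\subseteq_n\overline{L(\B_k)}$.\qed
\end{proof}

\section{Dependence on the Bound}\label{sec:bound}

We now combine the results. The third statement below shows that underapproximation costs $2^{\Theta(k\log k)}$ states only when the bound $n$ is itself $2^{\Omega(k\log k)}$.

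\begin{theorem}[The cost of lasso-precise determinization]\label{thm:main}
There is a constant $c$ such that the following holds for $k\to\infty$ and $n\ge c\,k^3\log k$.
\begin{enumerate}
\item If $\log n=o(k/\log k)$, then $\Under(k,n)=(2+o(1))^k$.
\item If $\log n=o(k)$, then $\Over(k,n)=((\kappa+o(1))k)^k$.
\item With no upper limit on $n$, we have $\log\Under(k,n)=\Theta(\min\{k+\log n,\ k\log k\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement follows from Theorems~\ref{thm:two} and~\ref{thm:underlower}. The second follows from Theorems~\ref{thm:over} and~\ref{thm:overlower} and Lemma~\ref{lem:tight}. The upper bound in the third follows from Theorem~\ref{thm:three} and from the fact that every $k$-state NBA has an equivalent DPA with $2^{O(k\log k)}$ states~\cite{Piterman}.

For the lower bound, let $\D$ be a DPA with $L(\D)\subseteq_n L(\B_k)$. If the two languages are equal, then $\D$ is also an overapproximation, and Theorem~\ref{thm:overlower} gives $\log|\D|=\Omega(k\log k)$.

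Otherwise, complete $\D$ with a rejecting sink and form its product with $\B_k$, which has $W=k(|\D|+1)$ states. Take a word in $L(\B_k)\setminus L(\D)$ and an accepting run of $\B_k$ on it. The product states visited infinitely often form a reachable, strongly connected set. This set contains a state whose $\B_k$-component is $f$, and its highest $\D$-color is odd. A closed walk of length at most $2W$ within the set visits both such a state and a state of that color, and it can be reached in at most $W$ steps. So $L(\B_k)\setminus L(\D)$ contains a $3W$-lasso, and hence $n<3k(|\D|+1)$. Together with Theorem~\ref{thm:underlower}, this gives $\log|\D|=\Omega(k+\log n)$.\qed
\end{proof}

\section{Discussion}\label{sec:discussion}

Lasso-precise approximation separates two tasks that an exact deterministic automaton performs at once. For the bounds $n$ covered by Theorem~\ref{thm:main}(1), certifying acceptance costs essentially a subset of the states, and certifying rejection costs essentially a tight ranking. For rejection, nondeterminism and parity acceptance together save at most a factor polynomial in $n$ and $k$ over deterministic safety automata, in the worst case.

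Two gaps remain for underapproximations. The first is the factor $(nk)^{O(\log k)}$ in Theorem~\ref{thm:two}. By Remark~\ref{rem:nl}, showing that it cannot be made polynomial would separate complexity classes. We do not know whether, conversely, a polynomial factor would imply $\mathrm{NL}\subseteq\mathrm{L/poly}$. The second concerns exponential bounds $n$, where we determine the exponent only up to a constant factor. In particular, we do not know whether the base $3$ in Theorem~\ref{thm:three} is necessary for safety automata whose size is linear in $n$.

\end{document}
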